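\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fb}{\bar F}

\title{The Cost of Energy Causality on the AWGN Channel Beyond Finite-Variance Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy harvesting transmitter cannot spend energy before it arrives. Ozel and Ulukus showed that, with an unlimited battery and i.i.d.\ arrivals of finite mean, this restriction does not lower the capacity of the additive white Gaussian noise (AWGN) channel. The known finite blocklength refinements of their theorem need a finite variance. We refine the theorem without that assumption. Our benchmark is the normal approximation for a transmitter that receives its whole harvest in advance. For every i.i.d.\ law of finite mean and every fixed error probability, we show that the optimal log code size meets this benchmark, up to a vanishing change in the error probability and a vanishing fraction of the spread of the benchmark. If the arrival tail is $O(x^{-4/3})$, the optimal error probability approaches the benchmark uniformly in the rate, and no weaker tail bound guarantees this. Next, for finite-mean arrivals whose tail is regularly varying with exponent $1\le\alpha<2$, we find the leading term of the remaining gap. It is an explicit constant times $(a_n^2/n)\log(n/a_n)$, where $a_n$ is the typical size of the largest of $n$ arrivals. This term is the same if both ends know all arrivals in advance.
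\end{abstract}

\section{Introduction}

We study a transmitter that draws its energy from a random source, stores it in an unlimited battery, and communicates over an AWGN channel. Ozel and Ulukus \cite{OU10} proved that, for i.i.d.\ arrivals of mean $P$, the capacity is $\frac12\log(1+P)$. In other words, the rule that energy must arrive before it is used costs $o(n)$ nats in $n$ channel uses. Their theorem asks only for a finite mean. It therefore covers bursty sources, in which a few large arrivals account for most of the fluctuation of the harvest. For such sources the variance can be infinite, and the existing bounds on the $o(n)$ term do not apply.

Two effects contribute to this term. The total harvest is random, and it arrives at inconvenient times. To separate them, we compare the system with a \emph{prepaid} one, in which the same random total is placed in the battery before the first channel use.

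First, we keep the hypothesis of \cite{OU10} and add nothing to it. We show that the timing of the arrivals is negligible on the scale of the fluctuations of the prepaid system, whatever that scale may be (Theorem~\ref{th:mean}). This identifies the second-order term for every i.i.d.\ law of finite mean, up to a vanishing change in the error probability. We then ask when the optimal error probability approaches the prepaid one uniformly in the rate. A tail of order $x^{-4/3}$ is enough, and this is the weakest tail bound with that property (Theorem~\ref{th:43}).

Secondly, we compute the cost of timing for finite-mean arrivals with a regularly varying tail of exponent $1\le\alpha<2$ (Theorem~\ref{th:third}). The cost comes from a rare event: one large arrival that comes too late to be spread over many channel uses. For Pareto arrivals with $1<\alpha\le3/2$, the largest code size at error probability $\epsilon$ satisfies
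\[
\log M^*=\frac n2\log(1+P)+A_\epsilon\, n^{1/\alpha}-(B_\epsilon+o(1))\,n^{2/\alpha-1}\log n ,
\]
with explicit constants $A_\epsilon$ and $B_\epsilon>0$. A single scheme, which we call \emph{reserve-and-spread}, gives all of our achievability results.

\subsection{Related Literature}

The capacity theorem appears in \cite{OU10,OU12}, and Rajesh, Sharma and Viswanath \cite{RSV14} prove it for stationary ergodic arrivals. For the AWGN channel with a fixed energy budget, the second-order term is due to Hayashi \cite{Hay09} and Polyanskiy, Poor and Verd\'u \cite{PPV10}. The third-order term is $\frac12\log n$ \cite{PPV10,TT15}.

With energy harvesting, Fong, Tan and Yang \cite{FTY16} show that save-and-transmit loses $O(\sqrt{n\log n})$ nats. Shenoy and Sharma \cite{SS16} and Fong, Tan and \"Ozg\"ur \cite{FTO18} obtain upper and lower bounds of order $\sqrt n$ whose coefficients differ. Fong, Yang and Yener \cite{FYY19} improve the lower bound at high power by transmitting slightly below the recharge rate. These are the closest earlier results that we know. All of them assume at least a finite variance. The converse bounds keep only the constraint on the total energy, so they cannot detect a cost of timing.

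We borrow several ideas. Changing the power from block to block appears in the adaptive scheme of \cite{FTO18}. The two-level allocation in our converse is the simplest case of the offline allocation in \cite{OU10,YU12}. Dividing a surplus evenly over the remaining time is the usual certainty-equivalent rule of stochastic control. We also use the converse bound of Verd\'u and Han \cite{VH94}, the cyclic shift argument for partial sums \cite{Spi56}, and the familiar principle that a heavy-tailed sum deviates through one large term \cite{Fel71}.

\section{AWGN Channel with Finite-Mean Energy Arrivals}

The channel is $Y_i=X_i+Z_i$, with i.i.d.\ standard normal noise. The arrivals $E_i\ge0$ are independent of the noise and of the message. Unless stated otherwise, they are i.i.d.\ copies of a variable $E$ with mean $P\in(0,\infty)$ and tail $\Fb(x)=\Pp[E>x]$. Put $S_k=E_1+\dots+E_k$. The symbol $X_i$ is a function of the message and of $E_1,\dots,E_i$, and it must always satisfy
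\begin{equation}\label{eq:causal}
\sum_{i=1}^kX_i^2\le S_k,\qquad k=1,\dots,n .
\end{equation}
The receiver sees only $Y_1,\dots,Y_n$. Let $\epsilon^*(n,M)$ be the infimum of the average error probability with $M$ equally likely messages. It is nondecreasing in $M$. For $0<\epsilon<1$, let $M^*(n,\epsilon)$ be the largest $M$ with $\epsilon^*(n,M)\le\epsilon$.

Logarithms are natural, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $n$ or $M$. All estimates are for large $n$. Write
\[
C(p)=\frac12\log(1+p),\qquad V(p)=\frac{p(p+2)}{2(1+p)^2},
\]
and let $G$ be a standard normal variable independent of the arrivals. For a vector of powers $p=(p_1,\dots,p_n)$, define
\[
\T(p)=\sum_iC(p_i)+\Big(\sum_iV(p_i)\Big)^{1/2}G .
\]
Our benchmark is
\begin{equation}
T_n=nC(S_n/n)+\sqrt{nV(P)}\,G,\qquad F_n(x)=\Pp[T_n\le x],\qquad q_n=F_n^{-1}.
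\end{equation}
Thus $F_n(\log M)$ is the normal approximation \cite{Hay09,PPV10} to the error probability of the prepaid system, averaged over the total harvest.

We record two simple facts. The function $F_n$ is Lipschitz with constant $c/\sqrt n$. Hence adding a term $o_P(\sqrt n)$ to $T_n$ changes its distribution function by $o(1)$, uniformly. Also, $V$ is $1$-Lipschitz on $[0,\infty)$, so
\begin{equation}\label{eq:var}
\Big|\Big(\sum_iV(p_i)\Big)^{1/2}-\sqrt{nV(P)}\Big|\le\frac c{\sqrt n}\sum_i|p_i-P| .
\end{equation}

\section{The Maximal Code Size}

We start with a converse. For a fixed arrival sequence, consider two kinds of power vector.
\begin{itemize}
\item[(i)] All entries equal $S_n/n$.
\item[(ii)] For some $1\le t\le n/2$, the first $n-t$ entries equal $p'=S_{n-t}/(n-t)$, the last $t$ equal $p''=(S_n-S_{n-t})/t$, and $p''-p'\ge t^{-1/2}\log^2n$.
\end{itemize}

\begin{lemma}\label{lem:conv}
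Fix an arrival sequence, which both ends may know in advance. Let $p$ be of kind (i) or (ii), with all entries in $[P/2,2P]$. Given this sequence, every code with $M$ messages has error probability at least
\[
\Pp[\T(p)\le\log M-\log n]-c/\sqrt n ,
\]
where $c$ depends only on $P$.
\end{lemma}

\begin{IEEEproof}
Let $\imath$ be the log ratio of the channel density to the density $\prod_i\mathcal N(0,1+p_i)$. The decoding sets are disjoint, so correct decoding together with $\imath\le\log(M/n)$ has probability at most $1/n$. The error probability is therefore at least $\Pp[\imath\le\log(M/n)]-1/n$, as in \cite{VH94}.

Fix a codeword. On the $k$th constant piece of $p$, let $n_k$ be the length, $\pi_k$ the power, $x_k$ the input and $Z_k$ the noise vector. Let $G_k$ be the component of $Z_k$ along $x_k$, or along any unit vector if $x_k=0$. With $d_k=\|x_k\|^2-n_k\pi_k$,
\[
\imath=\sum_k\left[n_kC(\pi_k)+\frac{d_k+2\|x_k\|G_k-\pi_k(\|Z_k\|^2-n_k)}{2(1+\pi_k)}\right].
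\]
In case (ii), (\ref{eq:causal}) gives $d_1\le0$ and $d_1+d_2\le0$. With $d=|d_1|+|d_1+d_2|$, it follows that
\[
\frac{d_1}{1+p'}+\frac{d_2}{1+p''}=-\frac{(p''-p')|d_1|}{(1+p')(1+p'')}-\frac{|d_1+d_2|}{1+p''}\le-c\,d\,t^{-1/2}\log^2n .
\]
We also have $|\|x_k\|-\sqrt{n_k\pi_k}|\le|d_k|/\sqrt{n_k\pi_k}\le c\,d\,t^{-1/2}$. So when $|G_1|,|G_2|\le\log n$, replacing $d_k$ by $0$ and $\|x_k\|$ by $\sqrt{n_k\pi_k}$ does not decrease $\imath$. The same holds in case (i), where $d_1\le0$.

By rotation invariance, the resulting expression has the law of a sum of $n$ independent terms with means $C(p_i)$, variances $V(p_i)$ and bounded third moments. The Berry--Esseen theorem completes the proof.
\end{IEEEproof}

If $S_n/n\to P$ in probability, then case (i) and (\ref{eq:var}) give
\begin{equation}\label{eq:lower}
\epsilon^*(n,M)\ge F_n(\log M)-o(1)\qquad\text{uniformly in }M .
\end{equation}
Our first theorem says that this bound is tight on the scale of the fluctuations of $T_n$.

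\begin{theorem}\label{th:mean}
Let the arrivals be i.i.d.\ with mean $P\in(0,\infty)$. Fix $0<\epsilon<1$ and $0<\eta<\min\{\epsilon,1-\epsilon,0.01\}$, and put $\Delta_n=q_n(1-\eta)-q_n(\eta)$. There is a sequence $\delta_n\to0$ such that
\[
q_n(\epsilon-\delta_n)-\delta_n\Delta_n\ \le\ \log M^*(n,\epsilon)\ \le\ q_n(\epsilon+\delta_n).
\]
\end{theorem}

Dividing by $n$ recovers the theorem of \cite{OU10}. More is true. Suppose that $T_n$, after centering and scaling, converges to a law with a continuous quantile function. Then $\log M^*(n,\epsilon)$, centered and scaled in the same way, converges to the $\epsilon$-quantile of that law. In the special case of finite variance, the limit is normal with variance $V(P)+\mathrm{Var}(E)/(4(1+P)^2)$, which agrees with the converse in \cite[Theorem~1]{SS16}.

The term $\delta_n\Delta_n$ can matter when $F_n$ has steep steps. The next theorem gives the exact tail bound under which the error probability itself is approximated at all rates.

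\begin{theorem}\label{th:43}
Consider the property
\begin{equation}\label{eq:merge}
\sup_{M}\big|\epsilon^*(n,M)-F_n(\log M)\big|\longrightarrow0 .
\end{equation}
\begin{itemize}
\item[(a)] It holds for i.i.d.\ arrivals with $\Fb(x)=O(x^{-4/3})$.
\item[(b)] For every function $\omega(x)\to\infty$, it fails for some i.i.d.\ law of finite mean with $\Fb(x)\le\omega(x)x^{-4/3}$ for all large $x$.
\item[(c)] It holds for stationary, possibly dependent, arrivals of mean $P$ with $\mathrm{Var}(S_n)=O(n^{2H})$ for some $H<3/4$.
\end{itemize}
\end{theorem}

Finally, we find the gap between $\log M^*(n,\epsilon)$ and $q_n(\epsilon)$. For $1\le\alpha<2$, let $\nu(dy)=\alpha y^{-\alpha-1}dy$ on $(0,\infty)$, and let $\xi$ be the stable variable with
\[
\log\E e^{i\lambda\xi}=\int\big(e^{i\lambda y}-1-i\lambda(y\wedge1)\big)\,\nu(dy).
\]
Its density $f$ is bounded, continuous and positive on the real line. Let $x_\epsilon$ be its $\epsilon$-quantile.

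\begin{theorem}\label{th:third}
Let the arrivals be i.i.d.\ with finite mean $P$, and let $\Fb$ be regularly varying with index $-\alpha$, where $1\le\alpha<2$. Choose $a_n$ with $n\Fb(a_n)\to1$. For every $0<\epsilon<1$,
\begin{equation}\label{eq:third}
\log M^*(n,\epsilon)=q_n(\epsilon)-\frac{\kappa_\alpha(\epsilon)+o(1)}{4(1+P)^2}\,\frac{a_n^2}{n}\log\frac n{a_n},
\end{equation}
where
\[
\kappa_\alpha(\epsilon)=\frac{\epsilon-(\alpha-1)\,\E[\xi\,\mathbf 1\{\xi\le x_\epsilon\}]}{f(x_\epsilon)}>0 .
\]
The same expansion holds if the transmitter and the receiver know all arrivals in advance, with (\ref{eq:causal}) still in force.
\end{theorem}

The gap in (\ref{eq:third}) is $n^{2/\alpha-1+o(1)}$. For $\alpha<4/3$, it is larger than the $\sqrt n$ fluctuation caused by the channel noise.

\section{The Reserve-and-Spread Scheme}

\subsection{From Power Schedules to Codes}

Divide the block into $J\le\sqrt n$ fixed intervals. A \emph{schedule} is a random vector $p$ that is constant on each interval, with a value determined by the arrivals before that interval. Call an event $\mathcal A$, determined by the arrivals, \emph{admissible} if on $\mathcal A$ the following hold: $0\le p_i\le n^2$ for all $i$; $\sum_{i\le k}p_i\le S_k$ for all $k$; and $p_i\ge P/2$ for at least half of the indices.

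\begin{lemma}\label{lem:code}
For any arrival process, any schedule $p$ and any admissible $\mathcal A$,
\[
\epsilon^*(n,M)\le\Pp[\mathcal A^c]+\Pp[\mathcal A,\ \T(p)\le\log M+cJ\log n]+c/\sqrt n .
\]
\end{lemma}

\begin{IEEEproof}
For each message and each interval, of length $\ell$ say, independently draw a standard normal vector $\Theta$ conditioned on
\[
\|\Theta\|^2\ge\ell-1,\qquad\Theta_1^2+\dots+\Theta_k^2\le k\quad(1\le k\le\ell).
\]
The event $\ell-1\le\|\Theta\|^2\le\ell$ has probability at least $c/\sqrt\ell$. On it, some cyclic shift meets all the conditions: start just after a maximum of the partial sums of $\Theta_i^2-\|\Theta\|^2/\ell$. The conditioning event therefore has probability at least $c\,\ell^{-3/2}$.

Round each $p_i$ down to a multiple $\bar p_i$ of $1/n$. The transmitter sends $\sqrt{\bar p_i}\,\Theta_i$, or zero if $p_i\notin[0,n^2]$ or the symbol cannot be afforded. On $\mathcal A$ this replacement never occurs. There are at most $(n^3+1)^J$ rounded schedules $\pi$. The receiver looks for a unique message whose score
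\[
\sum_i\log\frac{\mathcal N(Y_i;\sqrt{\pi_i}\,\Theta_i,1)}{\mathcal N(Y_i;0,1+\pi_i)}
\]
exceeds $\log M+c_1J\log n$ for at least one $\pi$.

For fixed $Y$ and $\pi$, the exponential of the score has mean $1$ under the unconditioned normal law. Under the conditioned law its mean is at most $(cn^{3/2})^J$. By Markov's inequality, for a large enough constant $c_1$, some wrong message passes the test with probability at most $1/n$.

Now fix arrivals in $\mathcal A$ and the true codeword, and take $\pi=\bar p$. Rotate each interval so that its codeword has equal coordinates. The score becomes a sum of $n$ independent terms with bounded central third moments. Its mean and variance are within $2J$ of $\sum C(p_i)$ and $\sum V(p_i)$, and the latter sum is at least $cn$. The Berry--Esseen theorem gives the bound on average over codebooks, and hence for some codebook.
\end{IEEEproof}

\subsection{The Schedule}

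The schedule builds a deterministic reserve in the first half of the block and releases it in the second half. On top of this, it spreads every surplus or deficit evenly over the remaining time.

Fix $\theta\in(1/2,1)$ and $\gamma\in(0,1)$. Let $\mu$ and $W$ depend on $n$, with $\mu\to P$, $W/\sqrt n\to\infty$ and $W/n\to0$. Put
\[
s=1+\mu,\qquad w(t)=W(t/n)^\theta,\qquad\ell_0=\lceil W^2/n\rceil .
\]
Note that $w(\ell_0)/\ell_0\le(W/n)^{2\theta-1}\to0$. Let $\ell_{k+1}=\lfloor(1+\gamma)\ell_k\rfloor\wedge\lfloor n/2\rfloor$, and cut the block at $0$, $n$ and all the points $\ell_k$ and $n-\ell_k$. This gives $J=O(\log n)$ intervals. Put $t_j=n-j+1$. For $j\le n-\ell_0$, let $\tau_j$ be the number of channel uses after the interval containing $j$. Then $t_j\le(1+\gamma)\tau_j$.

The transmitter counts a part $E'_j\in[0,E_j]$ of each arrival, determined by $E_j$. Define
\[
\zeta_j=E'_j-\mu,\qquad u_i=\sum_{j\text{ in an interval before that of }i}\frac{\zeta_j}{\tau_j}.
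\]
The reserve $r(i)$ equals $\frac4{1-\theta}\,w(i\wedge(n-i))$ at the cut points and is linear between them. Put
\[
\hat p_i=\mu+u_i-r(i)+r(i-1).
\]
The schedule is $p_i=\hat p_i$ for $\ell_0<i\le n-\ell_0$, and $p_i=0$ otherwise.

A \emph{run} is a set of consecutive indices. Let $\mathcal D$ be the event that $\zeta_j\le n$ for all $j$ and that, for every real $t\ge\ell_0$, the sum of $\zeta_j$ over any run within the first $t$ or the last $t$ indices is at least $-w(t)$.

\begin{lemma}\label{lem:sched}
The event $\mathcal D$ is admissible, and on $\mathcal D$,
\begin{align}
\T(p)\ \ge\ &nC(\mu)+\frac1{2s}\sum_{j\le n-\ell_0}\zeta_j+\sqrt{nV(P)}\,G-\frac{1+\gamma}{4s^2}\|u\|^2\nonumber\\
&-c\Big(\frac{W^2}n+G^2+\sqrt n\,|P-\mu|\,|G|\Big).\label{eq:sched}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $\ell_0\le i\le n-\ell_0$, the surplus not yet spent is
\[
v(i)=\sum_{j\le i}(\zeta_j-u_j)=\sum_{j\le i}\Big(1\wedge\frac{n-i}{\tau_j}\Big)\zeta_j=\int_0^1\sum_{j\le i:\ \tau_j<(n-i)/\lambda}\zeta_j\ d\lambda .
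\]
The inner sum is over a run that lies within the first $i$ indices and within the last $2(n-i)/\lambda$ indices. On $\mathcal D$ we therefore have
\begin{equation}\label{eq:v}
v(i)\ge-w(i),\qquad v(i)\ge-\frac2{1-\theta}\,w(n-i).
\end{equation}
In this range $r(i)\ge\frac2{1-\theta}w(i\wedge(n-i))$, so $\sum_{j\le i}(E'_j-\hat p_j)=v(i)+r(i)\ge0$.

On the interval that follows a cut point $k>0$, we have $u_i=v(k)/(n-k)\ge-c\,w(\ell_0)/\ell_0$. The slopes of $r$ are at most $c\,w(\ell_0)/\ell_0$ in absolute value. Hence $y_i=\hat p_i-\mu\ge-o(1)$ uniformly, and in particular $0\le p_i\le\hat p_i$. Also $u_i\le n^2/\ell_0$. This proves admissibility.

Since $\sum_iy_i=\sum_{j\le n-\ell_0}\zeta_j$, Taylor's formula gives
\[
\sum_iC(\hat p_i)\ge nC(\mu)+\frac1{2s}\sum_{j\le n-\ell_0}\zeta_j-\frac{1+o(1)}{4s^2}\|y\|^2 .
\]
Fix $\delta>0$. As $C(\mu+y_i)\le c+\delta y_i^2$, the $2\ell_0$ idle channel uses cost at most $c\ell_0+\delta\|y\|^2$. By (\ref{eq:var}), changing the coefficient of $G$ to $\sqrt{nV(P)}$ costs at most
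\[
c\big(\sqrt n|P-\mu|+\|y\|+\sqrt{\ell_0}\big)|G|\le\delta\|y\|^2+c\big(\ell_0+G^2+\sqrt n|P-\mu||G|\big).
\]
Finally, $\sum_i(r(i)-r(i-1))^2\le c\int_0^nw'(t)^2dt\le cW^2/n$, because $\theta>1/2$. So $\|y\|^2\le(1+\delta)\|u\|^2+cW^2/n$. A small enough $\delta$ gives (\ref{eq:sched}).
\end{IEEEproof}

\section{Reaching the Prepaid Benchmark}

We first derive a bound for arbitrary arrivals, whose joint law may depend on $n$. Take $E'_j=E_j$, $\theta=3/5$ and $\gamma=1/2$. Let $\mathcal R$ be the event that, for all $k\le n$,
\[
|S_k-k\mu|\vee|S_n-S_{n-k}-k\mu|\le\tfrac12w(k\vee\ell_0).
\]
On $\mathcal R$, both $\zeta$ and $-\zeta$ satisfy the conditions defining $\mathcal D$. Then (\ref{eq:v}) gives $|u_i|\le c\,w(t_i)/t_i$, so $\|u\|^2\le cW^2/n$. The last $\ell_0$ of the $\zeta_j$ sum to at most $\ell_0$, and $nC(\mu)+(S_n-n\mu)/(2s)\ge nC(S_n/n)$ by concavity. Thus $\T(p)\ge T_n-cW^2/n-o_P(\sqrt n)$ on $\mathcal R$. Lemma~\ref{lem:code} now yields
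\begin{equation}\label{eq:upper}
\epsilon^*(n,M)\le F_n(\log M+cW^2/n)+\Pp[\mathcal R^c]+o(1)\qquad\text{uniformly in }M .
\end{equation}
Moreover, $\Pp[\mathcal R^c]$ is at most
\begin{equation}\label{eq:dyadic}
\sum_{t\in\{n,\,n/2,\,n/4,\dots\},\ t\ge\ell_0}\Pp\Big[\max_{k\le t}|S_k-k\mu|>w(t)/4\Big]
\end{equation}
plus the same sum for the arrivals in reverse order.

We use two classical inequalities for i.i.d.\ arrivals. Let $\tilde E_j$ be the difference between $E_j$ and an independent copy, and let $\tilde S_n=\sum_j\tilde E_j$. L\'evy's inequality \cite[Ch.~V]{Fel71} states that $\Pp[\max_j|\tilde E_j|>a]\le2\Pp[|\tilde S_n|>a]$. Esseen's inequality \cite{Ess68} states that, with an absolute constant $c$,
\begin{equation}\label{eq:esseen}
\sup_x\Pp[x\le S_n\le x+a]\le c\,a\,\big(n\,\E[\tilde E_1^2\wedge a^2]\big)^{-1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:mean}}

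The upper bound follows from (\ref{eq:lower}). For the lower bound, we clip the arrivals at a large multiple of $\Delta_n$.

The Lipschitz property of $F_n$ gives $\Delta_n\ge c\sqrt n$, and the law of large numbers gives $\Delta_n=o(n)$. Let $I_n$ be the interval of those $x$ for which
\[
q_n(\eta)-3\sqrt{nV(P)}\le nC(x/n)\le q_n(1-\eta)+3\sqrt{nV(P)} .
\]
Its length $a$ is of the same order as $\Delta_n$, and $\Pp[S_n\in I_n]\ge0.97$.

L\'evy's inequality gives $\Pp[\max_j|\tilde E_j|>a]\le0.12$. Since $\Pp[|\tilde E_1|>a]\ge\Fb(2a)\Pp[E\le a]$, it follows that $n\Fb(2a)\le1/2$. Next, (\ref{eq:esseen}) gives $n\E[\tilde E_1^2\wedge a^2]\le ca^2$. The independent copy is at most $2P$ with probability at least $1/2$, and in that case $E_1\wedge a\le(|\tilde E_1|\wedge a)+2P$. As $a^2\ge cn$, we obtain $n\E[(E\wedge a)^2]\le ca^2$.

For $b\ge2$, let $S^{(b)}=\sum_j(E_j\wedge ba)$. Its variance is at most $cb^2a^2$. The sum $S^{(2)}$ lies in $I_n$ with probability at least $0.47$, so its mean is within $O(a)$ of $I_n$. Let $F^{(b)}_n$ be defined as $F_n$, with $S^{(b)}$ in place of $S_n$. If $S^{(b)}\ne S_n$, then $S^{(b)}\ge S^{(2)}+(b-2)a$. Chebyshev's inequality for $S^{(2)}$ and $G$ therefore shows that, for each large fixed $b$,
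\[
F_n^{(b)}(x)\le F_n(x)+c/b^2\qquad\text{for all }x\le q_n(1-\eta),
\]
with $c$ independent of $b$.

A code for the clipped arrivals $E_j\wedge ba$ also serves for the original ones. Apply (\ref{eq:upper}) to the clipped arrivals, with $\mu=\E[E\wedge ba]$ and $W=a\rho^{-1/4}$, where $\rho=a/n\to0$. Then $W^2/n=a\rho^{1/2}=o(\Delta_n)$ and $\ell_0/n\ge\rho^{3/2}$. By Kolmogorov's inequality, the term of index $t$ in (\ref{eq:dyadic}) is at most $cb^2\rho^{1/2}(n/t)^{1/5}$. Hence $\Pp[\mathcal R^c]\le cb^2\rho^{1/5}\to0$.

Given $\delta\in(0,\epsilon)$, choose $b$ with $c/b^2<\delta$. We get $\log M^*(n,\epsilon)\ge q_n(\epsilon-\delta)-o(\Delta_n)$. Letting $\delta$ tend to zero slowly proves the theorem.

\subsection{Proof of Theorem~\ref{th:43}}

In parts (a) and (c), (\ref{eq:lower}) supplies one direction. For the other we use (\ref{eq:upper}) with $\mu=P$.

\emph{Part (c).} We may assume $H>3/5$. Decomposing each partial sum into dyadic blocks gives
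\[
\Big(\E\max_{k\le t}|S_k-kP|^2\Big)^{1/2}\le c\sum_{i\ge0}\big(2^i(t/2^i)^{2H}\big)^{1/2}\le ct^H,
\]
and likewise in reverse order. By (\ref{eq:dyadic}), $\Pp[\mathcal R^c]\le cn^{2H}/W^2$. Take $W=n^{H'}$ with $H<H'<3/4$. Then $\Pp[\mathcal R^c]\to0$ and $W^2/n=o(\sqrt n)$, which proves (\ref{eq:merge}).

\emph{Part (a).} Finite variance is covered by (c), so let the variance be infinite. Splitting each arrival at the level $b=t^{3/4}$ gives
\[
\E|S_t-tP|\le\big(t\,\E[(E\wedge b)^2]\big)^{1/2}+2t\int_b^\infty\Fb(x)\,dx\le ct^{3/4}.
\]
Doob's maximal inequality and (\ref{eq:dyadic}) give $\Pp[\mathcal R^c]\le cn^{3/4}/W$. With $W=\lambda n^{3/4}$ we obtain
\[
\epsilon^*(n,M)\le F_n(\log M+c\lambda^2\sqrt n)+c/\lambda+o(1).
\]
Since $\E[\tilde E_1^2\wedge n]\to\infty$, (\ref{eq:esseen}) shows that $S_n$ falls in any interval of length $O(\sqrt n)$ with probability $o(1)$, uniformly. The same is true of $T_n$, because $S_n\le2nP$ with probability tending to one. The shift $c\lambda^2\sqrt n$ therefore changes $F_n$ by $o(1)$. Now let $\lambda\to\infty$.

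\emph{Part (b).} We may assume that $\omega$ is nondecreasing and at least $1$. Let $E=x_k$ with probability $1/n_k$ for $k\ge1$, and $E=1$ otherwise. Start from $n_0=2$ and $x_0=1$, and define inductively
\[
\sigma_k^2=1+\sum_{1\le i<k}x_i^2/n_i,\qquad\lambda_k=\sqrt{k\sigma_k},\qquad x_k=\lambda_kn_k^{3/4}.
\]
Here $n_k$ is an even integer so large that
\[
n_k\ge2^kn_{k-1},\qquad x_{k-1}<x_k\le2^{-k}n_k,\qquad\omega(n_k^{3/4}/2)\ge2\lambda_k^{4/3}.
\]
The mean is finite. For $x_{k-1}\le x<x_k$ we have $\Fb(x)\le2/n_k$. This is at most $x^{-4/3}$ if $x\le n_k^{3/4}/2$. Otherwise it is at most $2\lambda_k^{4/3}x^{-4/3}\le\omega(x)x^{-4/3}$.

Take $n=n_k$. Let $\mathcal B$ be the event that exactly one arrival equals $x_k$, that it lies in the second half, and that all other arrivals are smaller. Then $\Pp[\mathcal B]\to1/(2e)$. Given $\mathcal B$, the other arrivals are i.i.d.\ with a mean $\mu_k\to P$ and second moment $O(\sigma_k^2)$. Note that $x_k^2/n=k\sigma_k\sqrt n$. So on $\mathcal B$,
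\[
T_n=nC(\mu_k+x_k/n)+o_P(x_k^2/n).
\]
On $\mathcal B$, the two-level vector with $t=n/2$ has $p''-p'=(2+o_P(1))x_k/n$, so it is of kind (ii) with probability tending to one. By strict concavity of $C$, there is $c_0>0$ such that $\T(p)\le T_n-2c_0x_k^2/n$ with conditional probability tending to one.

Choose $\log M=nC(\mu_k+x_k/n)-c_0x_k^2/n+o(1)$. Apply Lemma~\ref{lem:conv} with kind (ii) on $\mathcal B$ and kind (i) elsewhere. On $\mathcal B$ the error probability tends to one, whereas $\Pp[\mathcal B,\,T_n\le\log M]\to0$. Hence $\epsilon^*(n,M)\ge F_n(\log M)+1/(2e)-o(1)$, and (\ref{eq:merge}) fails.

\section{The Cost of a Late Burst}

We now prove Theorem~\ref{th:third}. The idea is as follows. A burst of size $ya_n$ that arrives with $t$ channel uses left raises the power by $ya_n/t$. By concavity of $C$, this wastes about $y^2a_n^2/(4(1+P)^2t)$ nats. Summing $1/t$ between $a_n$ and $n$ produces the logarithm in (\ref{eq:third}).

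\subsection{Preliminary Estimates}

Fix $\alpha'\in(\alpha,2)$ and $\theta\in(1/2,1/\alpha')$, and put
\[
a=a_n,\qquad L=\log\frac na,\qquad D=\frac{a^2L}n,\qquad\mu=\E[E\wedge a],\qquad W=aL^{1-\theta}.
\]
A finite mean gives $a=o(n)$, so $L\to\infty$ and $aL^k=o(n)$ for every fixed $k$. Let $m(x)=\E[(E\wedge x)^2]=\int_0^x2y\Fb(y)\,dy$. We use the following standard facts \cite{BGT87,Fel71}.
\begin{itemize}
\item We have $a=n^{1/\alpha+o(1)}$, and $(S_n-n\mu)/a$ converges in law to $\xi$. The measures $n\Pp[E/a\in\cdot\,]$ converge weakly to $\nu$ on compact subintervals of $(0,\infty)$.
\item (Karamata) $m(x)\sim\frac2{2-\alpha}x^2\Fb(x)$ and $\sum_{t\le x}m(t)/t=O(m(x))$. If $\alpha>1$, then $P-\mu=O(a/n)$.
\item (Potter) If $g$ is regularly varying with index $\rho$ and $\delta>0$, then $c^{-1}\lambda^{\rho-\delta}\le g(\lambda x)/g(x)\le c\lambda^{\rho+\delta}$ for all $\lambda\ge1$ and all large $x$.
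\end{itemize}
Since $m$ has index $2-\alpha\le1$ and $1-\theta<1/2$, these facts give
\begin{equation}\label{eq:small}
\frac{W^2}n+\log^2n+\Big(\frac W{\sqrt n}+\sqrt n(P-\mu)\Big)\log n=o(D),\qquad m(4W)=o\big(D/\sqrt L\big).
\end{equation}
Call a probability \emph{negligible} if it is $o(D/a)$. In particular, $a/n$, $c/\sqrt n$ and $\Pp[|G|>\log n]$ are negligible.

In the schedule we take
\[
E'_j=E_j\wedge4W\wedge(t_j/2).
\]

\begin{lemma}\label{lem:drought}
$\Pp[\mathcal D^c]\le a/n$.
\end{lemma}

\begin{IEEEproof}
The condition $\zeta_j\le n$ always holds. The variables $\chi_j=\mu-(E'_j\wedge a)$ are independent, have nonnegative means, and satisfy $\chi_j\ge-\zeta_j$. Consider the first $t$ or the last $t$ indices. Let $\Lambda$ be the largest sum of $\chi_j$ over a run there, the empty run included.

The largest sum over runs ending at $i$ is a submartingale in $i$. Its final value is the maximum of the backward partial sums, which form another submartingale. Two applications of Doob's $L^2$ inequality give
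\[
\E e^{\Lambda/b}\le16\prod_j\E e^{\chi_j/b},\qquad b>0.
\]
For $b\le a$, use $\chi_j\le\mu-(E'_j\wedge b)$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. This yields
\[
\sum_j\log\E e^{\chi_j/b}\le\frac tb\int_b^a\Fb(x)\,dx+\frac{m(b)}b+\frac{t\,m(b)}{2b^2}.
\]
The middle term accounts for the clipping at $t_j/2$, since at most $2x$ indices have $t_j/2\le x$. It is at most $P$. Potter's bound gives $\Fb(x)\le(c/n)(a/x)^{\alpha'}$ for $0<x\le a$; for bounded $x$ this is trivial, as $a^{\alpha'}/n\to\infty$. So the other two terms are at most $c(t/n)(a/b)^{\alpha'}$.

Choose $b=a(t/(nL))^{1/\alpha'}$. Markov's inequality gives
\[
\Pp[\Lambda>w(t)/2]\le\exp\Big(cL-\tfrac12L\,(nL/t)^{1/\alpha'-\theta}\Big).
\]
The sum over both ends of the block and over $t=n,n/2,\dots$ is at most $e^{-L}=a/n$.
\end{IEEEproof}

We also need a local limit theorem. The normal term makes it valid for lattice arrivals as well.

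\begin{lemma}\label{lem:local}
Let $R_n$ be the sum of three independent parts: a normal variable of variance at least $cn$; a sum of at least $n/5$ independent copies of $E\wedge b$, for some $b\in[a,\infty]$; and an arbitrary variable. The densities of $R_n/a$ are uniformly bounded. If $R_n/a$ converges in law to $\xi$, they converge uniformly to $f$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be the characteristic function of $E\wedge b$, and let $\lambda_0>0$ be small and fixed. For $1/a\le\lambda\le\lambda_0$, symmetrization and Potter's bound give
\[
1-|\varphi(\lambda)|^2\ge c\,\Pp\Big[\frac1{2\lambda}<E\le\frac1\lambda\Big]\,\Pp\Big[E\le\frac1{4\lambda}\Big]\ge c\Fb(1/\lambda)\ge\frac cn\sqrt{a\lambda}.
\]
So the characteristic function of $R_n/a$ has modulus at most $e^{-c\sqrt{|x|}}$ for $1\le|x|\le\lambda_0a$. For $|x|>\lambda_0a$, the normal part bounds it by $e^{-cnx^2/a^2}\le e^{-c|x|}$. Both claims follow from Fourier inversion and dominated convergence.
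\end{IEEEproof}

Put $N=2s\sqrt{nV(P)}\,G$ and $U=S_n-n\mu+N$. Let $z_n$ be the $\epsilon$-quantile of $U$. Then $z_n/a\to x_\epsilon$. By Lemma~\ref{lem:local}, for each fixed real $\beta$,
\begin{equation}\label{eq:slope}
\Pp[U\le z_n-\beta D+o(D)]=\epsilon-\big(\beta f(x_\epsilon)+o(1)\big)D/a .
\end{equation}
By Lemma~\ref{lem:drought}, outside an event of negligible probability we have $S_n-n\mu\ge-W$ and $|G|\le\log n$. If also $S_n-n\mu\le W$, then $T_n=nC(\mu)+U/(2s)+O(W^2/n)$. Otherwise both $U$ and $T_n-nC(\mu)$ exceed $cW$, and $W/a\to\infty$. With (\ref{eq:slope}), this shows that
\begin{equation}\label{eq:q}
q_n(\epsilon)=nC(\mu)+\frac{z_n}{2s}+o(D).
\end{equation}

The constant of the theorem will appear in the form
\begin{equation}\label{eq:kappa}
I:=\int y^2f(x_\epsilon-y)\,\nu(dy)=\kappa_\alpha(\epsilon)f(x_\epsilon).
\end{equation}
To verify this, let $\Psi(\lambda)=\log\E e^{-\lambda\xi}$ for $\lambda>0$, so that $\Psi''(\lambda)=\int y^2e^{-\lambda y}\nu(dy)$. If $\alpha=1$, then $\Psi''=1/\lambda$. If $\alpha>1$, then $\Psi=c\lambda^\alpha-\lambda/(\alpha-1)$. In both cases $\lambda\Psi''=1+(\alpha-1)\Psi'$. Hence the functions $\int y^2f(x-y)\nu(dy)$ and $\int_{-\infty}^x(1-(\alpha-1)v)f(v)\,dv$ have the same two-sided Laplace transform $\Psi''e^\Psi$. This proves (\ref{eq:kappa}) and the positivity of $\kappa_\alpha(\epsilon)$.

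Now fix $\beta$, and let $\log M=nC(\mu)+(z_n-\beta D)/(2s)+o(1)$. By (\ref{eq:q}) and (\ref{eq:kappa}), Theorem~\ref{th:third} follows once we prove
\begin{equation}\label{eq:goal}
\epsilon^*(n,M)=\epsilon+\Big(\frac I{2(1+P)}-\beta f(x_\epsilon)+o(1)\Big)\frac Da .
\end{equation}
We prove the lower bound with all arrivals known in advance at both ends, and the upper bound in the original model.

\subsection{The Converse}

Fix $b\in(0,1)$, and consider integers $t$ with $aL\le t\le n/L$. Over this range $\sum1/t\sim L$. Write $j=n-t+1$. Let $\mathcal B_t$ be the event that
\[
b\le E_j/a\le1/b,\qquad E_l<ba\ \text{ for all }l>j,\qquad\Big|\sum_{l>j}(E_l-\mu)\Big|\le\eta_na .
\]
These events are disjoint. Uniformly in $t$, we have $t\Fb(ba)\to0$ and $t\,m(a)/a^2\to0$. By clipping at $a$ and Chebyshev's inequality, we can therefore choose $\eta_n\to0$ so that the last two conditions hold with probability $1-o(1)$, uniformly in $t$.

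On $\mathcal B_t\cap\{|S_n-n\mu|\le(|x_\epsilon|+1)a\}$, the two-level vector has
\[
p''=\mu+(1+o(1))E_j/t,\qquad p'=\mu+O(a/n)=\mu+o(E_j/t).
\]
Both levels tend to $P$, and the vector is of kind (ii) because $a/(\sqrt n\log^2n)\to\infty$. Concavity on the first piece and Taylor's formula on the second give
\[
\sum_iC(p_i)\le nC(\mu)+\frac{S_n-n\mu}{2s}-(1-b)\frac{E_j^2}{4s^2t}.
\]
For all other arrival sequences with $|S_n-n\mu|\le W$, use kind (i). The same bound then holds without its last term.

Apply Lemma~\ref{lem:conv} and average over the arrivals. By (\ref{eq:var}) and (\ref{eq:small}), there is a threshold $z=z_n-\beta D-o(D)$ such that the error probability is at least
\begin{equation}\label{eq:convsum}
\Pp[U\le z]+\sum_t\Pp\Big[\mathcal B_t,\ z<U\le z+(1-b)\frac{E_j^2}{2st}\Big]-o(D/a).
\end{equation}
We have dropped the restrictions on $|S_n-n\mu|$. This is allowed because $z=ax_\epsilon+o(a)$ and $E_j^2/t=o(a)$, so they follow from the displayed conditions on $U$ whenever $\mathcal D$ holds and $|G|\le\log n$.

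Condition on the last $t$ arrivals, with $\mathcal B_t$ satisfied and $E_j=ya$. Then $U/a$ equals $y+o(1)$ plus $(S_{n-t}-(n-t)\mu+N)/a$. By Lemma~\ref{lem:local}, applied along any sequence $t=t(n)$, the density of the latter variable tends to $f$ uniformly. The term of index $t$ in (\ref{eq:convsum}) is therefore
\[
(1+o(1))\,\frac{(1-b)a}{2stn}\int_b^{1/b}y^2f(x_\epsilon-y)\,\nu(dy),
\]
uniformly in $t$. Sum over $t$, use (\ref{eq:slope}), and let $b\to0$. This gives the lower bound in (\ref{eq:goal}).

\subsection{Achievability}

We use Lemmas~\ref{lem:code} and~\ref{lem:sched} with $\mathcal A=\mathcal D$. The proof has three steps.

\emph{Step 1: clipping.} Let $U'=\sum_j((E_j\wedge4W)-\mu)+N$. If $\mathcal D$ holds and some $E_j$ exceeds $4W$, then the runs before and after $j$ each contribute at least $-W$ to $U'$. If also $|G|\le\log n$, then $U'\ge W$. So for $z=O(a)$,
\begin{equation}\label{eq:clip}
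\Pp[U'\le z]\le\Pp[U\le z]+o(D/a).
\end{equation}
Furthermore,
\[
U'-N-\sum_{j\le n-\ell_0}\zeta_j\le\sum_j\big((E_j\wedge4W)-E'_j\big)+\sum_{j>n-\ell_0}E_j .
\]
The right side is nonnegative and depends only on the second half of the block. Its mean is at most $m(4W)+P\ell_0=o(D)$.

\emph{Step 2: the main part of $\|u\|^2$.} The vector $u$ is linear in $\zeta$, and
\[
\|u\|^2=\sum_{j,l\le n-\ell_0}\frac{\zeta_j\zeta_l}{\tau_j\vee\tau_l}.
\]
Put $\bar\zeta_j=\zeta_j-\E\zeta_j$ and $\mathcal I=\{j:WL\le t_j\le n/2\}$. Split $u$ into the following parts.
\begin{itemize}
\item The part due to the means. We have $|\E\zeta_j|\le cW/n+g_j$, where $g_j=\int_{a\wedge(t_j/2)}^a\Fb(x)\,dx$ and $\sum_jg_j\le m(a)\le c\ell_0$. The $i$th entry of this part is thus at most $c(W/n)\log(2n/t_i)+c\ell_0/(t_i\vee\ell_0)$ in absolute value. Its squared norm is $O(W^2/n)$.
\item The two parts due to $\bar\zeta_j$ in the first and in the second quarter of the block. Each has expected squared norm $O(m(4W))$.
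\item The part due to $\bar\zeta_j$ with $t_j<WL$. Its expected squared norm is at most $2\sum_{t<WL}m(t\wedge4W)/t=O(m(4W)\log L)$.
\item The part due to $\bar\zeta_j$ with $j\in\mathcal I$. Its squared norm is $\sum_j\bar\zeta_j^2/\tau_j+2\sum_{j<l}\bar\zeta_j\bar\zeta_l/\tau_j$, with indices in $\mathcal I$. The products in the second sum are orthogonal, so that sum has $L^2$ norm at most $c\,m(4W)(\sum_{j\in\mathcal I}t_j/\tau_j^2)^{1/2}=O(m(4W)\sqrt L)$.
\end{itemize}
By (\ref{eq:small}), all these $O(\cdot)$ bounds are $o(D)$. For $j\in\mathcal I$, put
\[
Q_j=\frac{(1+\gamma)^3\bar\zeta_j^2}{2st_j},\qquad Q=\sum_{j\in\mathcal I}Q_j .
\]
Use $\|x+y\|^2\le(1+\gamma)\|x\|^2+c\|y\|^2$ in (\ref{eq:sched}). On $\mathcal D\cap\{|G|\le\log n\}$ we obtain
\[
2s\big(\T(p)-nC(\mu)\big)\ge U'-Q-\Omega_1-\Omega_2-o(D).
\]
Here $\Omega_1,\Omega_2\ge0$ have means $o(D)$. The variable $\Omega_1$ is a function of the arrivals in the first quarter, and $\Omega_2$ is a function of the other arrivals.

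Given all arrivals outside the second quarter, $\Omega_1$ is fixed and $U'-Q$ has density at most $c/a$, by Lemma~\ref{lem:local}. The same holds for $\Omega_2$, given all arrivals outside the first quarter. Hence $\Pp[z<U'-Q\le z+2\Omega_k]\le c\,\E\Omega_k/a$ is negligible for $k=1,2$. Lemmas~\ref{lem:code} and~\ref{lem:drought} now give, for some $z=z_n-\beta D+o(D)$,
\begin{equation}\label{eq:ach}
\epsilon^*(n,M)\le\Pp[U'-Q\le z]+o(D/a).
\end{equation}

\emph{Step 3: one arrival at a time.} For $j\in\mathcal I$, let $R_j=U'-\bar\zeta_j-\sum_{l\in\mathcal I,\,l<j}Q_l$. Since $E'_j=E_j\wedge4W$ on $\mathcal I$, the variable $R_j$ is independent of $E_j$. Telescoping gives
\begin{equation}\label{eq:tele}
\Pp[U'-Q\le z]-\Pp[U'\le z]=\sum_{j\in\mathcal I}\Pp[z<R_j+\bar\zeta_j\le z+Q_j].
\end{equation}
We have $Q_j\le cW/L=o(a)$ and $\E Q\le c\,m(4W)L=o(a)$, and therefore $\E Q^2=o(a^2)$. Also $\Pp[U'\ne U]\le n\Fb(4W)\to0$. Thus $R_j/a$ converges in law to $\xi$ along any sequence $j=j(n)$. By Lemma~\ref{lem:local}, its density $h_j$ tends to $f$, uniformly in $j$ and in the argument.

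We also need the bound
\begin{equation}\label{eq:left}
h_j(x)\le c/x^2,\qquad x<0.
\end{equation}
Split $N$ into two independent parts of equal variance. Write $R_j=R'+R''$, where $R'$ consists of one of these parts and the first-quarter terms of $U'$. Both $R'/a$ and $R''/a$ have bounded densities, so
\[
h_j(x)\le c\,\Pp[R'\le ax/2]+c\,\Pp[R''\le ax/2].
\]
Each of $R'$ and $R''$ is at least a sum of centered terms $(E_l\wedge a)-\mu$, plus its normal part, minus $Q$. This lower bound has second moment $O(a^2)$, so Chebyshev's inequality gives (\ref{eq:left}).

With $y=\bar\zeta_j/a$, the term of index $j$ in (\ref{eq:tele}) equals
\[
\frac{(1+\gamma)^3a}{2st_jn}\cdot n\,\E[y^2\bar h_j(y)],
\]
where $\bar h_j(y)$ is an average of $h_j$ over points within $o(1)$ of $x_\epsilon-y$. Fix a small $b>0$, and split $n\E[y^2\bar h_j(y)]$ into three ranges. The range $|y|<b$ contributes at most $cb^{2-\alpha}+o(1)$, by Karamata's theorem. The range $y>1/b$ contributes at most $cn\Fb(a/b)=cb^\alpha+o(1)$, by (\ref{eq:left}). The contribution of the remaining range tends to $\int_b^{1/b}y^2f(x_\epsilon-y)\nu(dy)$. Hence $n\E[y^2\bar h_j(y)]\to I$, uniformly in $j$.

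Since $\sum_{j\in\mathcal I}1/t_j\le L$, equations (\ref{eq:slope}), (\ref{eq:clip}), (\ref{eq:ach}) and (\ref{eq:tele}) give
\[
\epsilon^*(n,M)\le\epsilon+\Big(\frac{(1+\gamma)^3I}{2(1+P)}-\beta f(x_\epsilon)+o(1)\Big)\frac Da .
\]
Letting $\gamma\to0$ proves (\ref{eq:goal}), and with it Theorem~\ref{th:third}.

\subsection{An Example: Pareto Arrivals}

Let $\Fb(x)=x^{-\alpha}$ for $x\ge1$, with $1<\alpha\le3/2$. Then $P=\alpha/(\alpha-1)$, $a=n^{1/\alpha}$ and $n(P-\mu)=a/(\alpha-1)$. Put $\psi(\lambda)=\int(e^{i\lambda y}-1-i\lambda y)\nu(dy)$. The law of $E$ is the restriction of $\nu$ to $[1,\infty)$, so
\[
\log\E e^{i\lambda E}=i\lambda P+\psi(\lambda)+O(\lambda^2)\qquad\text{as }\lambda\to0 .
\]
Moreover $n\psi(x/a)=\psi(x)$. For a small fixed $\lambda_0$ and $|x|\le\lambda_0a$, the characteristic function of $U/a$ is therefore that of $\xi$ times $\exp(O(nx^2/a^2))$. In this range $nx^2/a^2\le\lambda_0^{2-\alpha}|x|^\alpha$, so the two functions differ by at most $c(n/a^2)x^2e^{-c|x|^\alpha}$. By the smoothing inequality \cite[Ch.~XVI]{Fel71}, the distribution functions differ by $O(n/a^2)$.

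It follows that $z_n=ax_\epsilon+O(n/a)$, and $n/a=o(D)$ because $\alpha\le3/2$. Equations (\ref{eq:third}) and (\ref{eq:q}) give
\[
\log M^*(n,\epsilon)=nC(P)+\frac{x_\epsilon-(\alpha-1)^{-1}}{2(1+P)}\,n^{1/\alpha}-\frac{(\alpha-1)\kappa_\alpha(\epsilon)+o(1)}{4\alpha(1+P)^2}\,n^{2/\alpha-1}\log n .
\]

\section{Conclusion}

We refined the capacity theorem for the AWGN channel with an unlimited battery under its original hypothesis of i.i.d.\ arrivals with a finite mean. The reserve-and-spread scheme meets the prepaid benchmark on the scale of its fluctuations, and $O(x^{-4/3})$ is the weakest tail bound that makes the approximation of the error probability uniform in the rate. For regularly varying tails with $1\le\alpha<2$, we found the leading term of the cost of causality in closed form, and showed that advance knowledge of the arrivals does not reduce it. That last result does not extend to $\alpha=2$ by our argument, because the reserve is then no longer of lower order.

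\end{document}
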